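# Compressed Sensing with Discrete Basis Mismatch: End of the Saturation and a Lattice-Based Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a compressed sensing dictionary is known only up to an unstructured error, the estimation error is expected to saturate as the noise vanishes. We show that for discrete errors this saturation ends, and we locate its end. We consider $L$ Gaussian amplitudes, $N$ measurements with $N/L\to\alpha>1$, $2^{o(L)}$ atoms and noise level $2^{-B}$. The dictionary entries are i.i.d. and the mismatch is bounded and memoryless. Let $h$ be the entropy of an entry given what the receiver knows.

In the first part, the dictionary contains a known Gaussian component, possibly as small as $2^{-o(L)}$. There is then a sharp threshold at $B=hNL/(N-L)$. Below it, no estimator beats the floor produced by a Gaussian mismatch of equal variance. Above it, if the unknown component has a finite alphabet, one measurement vector yields the oracle estimate with probability tending to one.

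In the second part, the dictionary is a plain $\pm1$ matrix seen through any noisy but informative memoryless channel, and $\alpha$ is large enough in terms of that channel. The saturation then ends at $B$ of order $L$. A polynomial-time estimator returns the oracle estimate with high probability once $B\ge CL^2$. If low-density subset sum is hard, every polynomial-size estimator remains saturated for $B\le L^{2-\epsilon}$.

## I. INTRODUCTION

A Compressed Sensing (CS) receiver needs the dictionary that produced its measurements. If its copy is corrupted, for instance during transmission, it faces a Basis Mismatch (BM). Bernhardt, Boyer, Marcos and Larzabal [1], building on [2], derived a Bayesian Cramér-Rao bound for unstructured Gaussian BM. The bound stays positive as the noise vanishes, even when the support is known. They also proposed a correction, but only for structured BM.

Other work on unstructured BM gives the same picture. The guarantees in [3], [4] contain a term that grows with the perturbation and survives at zero noise. The replica computation of [5] predicts the Bayes-optimal floor for Gaussian BM. Multiclass encryption [6] uses the floor deliberately: a second-class receiver is given a sign matrix in which some entries have been flipped.

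We ask whether the saturation is unavoidable, and which property of the mismatch decides this. In the models below, the *variance* of the mismatch sets the height of the floor, and its *entropy* sets the range of noise levels over which the floor lasts. With $N$ proportional to $L$ and noise level $2^{-B}$, the results are as follows. The dictionary classes are defined in Section II.

| Dictionary | Estimators | Saturated for | Oracle estimate for |
|---|---|---|---|
| Generic, finite-alphabet unknown part | all | $B\le(1-\epsilon)\frac{hNL}{N-L}$ | $B\ge(1+\epsilon)\frac{hNL}{N-L}$ |
| Signs, $N/L$ large | all | $B\le(1-\epsilon)hL$ | $B\ge CL$ |
| Signs, $N/L$ large | polynomial time | $B\le L^{2-\epsilon}$, if subset sum is hard | $B\ge CL^2$ |

No training data or repeated snapshots are used. The error rate is constant, so with high probability every measurement involves a number of corrupted entries proportional to $L$.

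The closest earlier work is in cryptanalysis. When the amplitudes are known, finding a row of a sign dictionary is a subset sum problem [7]. When they are unknown, it resembles the hidden subset sum problem, for which Nguyen and Stern [8] introduced the orthogonal lattice attack. We borrow that attack as the first step of our estimator. It is analyzed in [9], where the proven precision is of order $L^2\log L$ in our regime. Coron and Gini completed the attack in polynomial time, heuristically with quadratically many samples [10] and provably with polynomially many [11]. We use the corrupted dictionary as a hint and obtain a proof with linearly many samples, additive noise and unknown support.

Lattice reduction was applied to regression with a known design and discrete amplitudes in [12]. Thresholds that balance entropy against precision are familiar from subset sum and number partitioning [13], [14], where the weights are known. A different all-or-nothing transition, for a known dictionary, appears in [15]. To our knowledge, the end of the BM saturation has not been located before.

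Section II sets up the model. Section III proves the sharp threshold. Section IV treats sign dictionaries and presents the Dictionary-Recovery Estimator (DiRE). Section V applies the results to encryption, and Section VI concludes.

Throughout, $\log$ is in base 2, $\|\cdot\|$ is the Euclidean or operator norm, and $\varphi_s$ is the density of $\mathcal N(0,s^2)$. The orthogonal projector on a subspace $V$ is $\mathbf P_V$, and $[\![\mathbf x]\!]$ is the Euclidean distance from $\mathbf x$ to the integer lattice. The abbreviation w.h.p. means with probability tending to one as $L\to\infty$. Unnumbered constants $c,C>0$ may change from line to line.

## II. COMPRESSED SENSING WITH MEMORYLESS BM

### A. The CS framework

The measurement vector is
$$\mathbf y=\mathbf H\boldsymbol\theta+\sigma\mathbf n,\qquad \mathbf n\sim\mathcal N(0,\mathbf I_N),\qquad \sigma=2^{-B}\le1, \tag{1}$$
where $\mathbf H$ is $N\times K$. The support $\mathcal S$ of $\boldsymbol\theta$ is an arbitrary set of size $L$. As in [1], $\boldsymbol\theta_{\mathcal S}\sim\mathcal N(0,\mathbf I/L)$. The entries of $\mathbf H$ are of order one, so the signal-to-noise ratio is about $6B$ dB. Except in Result 4.1, we assume $N/L\to\alpha\in(1,\infty)$.

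### B. The BM model

We write
$$\mathbf H=\mathbf A+\tau\mathbf D. \tag{2}$$
The receiver knows $\mathbf D$, which has i.i.d. standard Gaussian entries. It does not know $\mathbf A$, but it observes a side-information array $\mathbf W$. The pairs $(A_{ik},W_{ik})$ are i.i.d. copies of a fixed pair $(a,w)$ with $|a|\le1$ and $\mathbb Ea=0$. The objects $(\mathbf A,\mathbf W)$, $\mathbf D$, $\boldsymbol\theta$ and $\mathbf n$ are independent. The parameter $\tau\in[0,1]$ may depend on $L$ and has a limit.

An estimator is a possibly randomized function of $(\mathbf y,\mathbf W,\mathbf D)$ and the model parameters. Let $\bar a=\mathbb E[a|w]$, and let $a'$ be a copy of $a$ that is conditionally independent of $a$ given $w$. Define
$$v=\mathbb E(a-\bar a)^2,\qquad \mu=\mathbb E\bar a^2+\lim\tau^2,\qquad h=-\mathbb E\log\mathbb P(a'=a\mid a,w).$$
We assume $v>0$, so $h\in(0,\infty]$. For a finite alphabet, $h$ is the Shannon entropy $H(a|w)$. The receiver's best guess of the dictionary is $\mathbf M=\mathbb E[\mathbf H|\mathbf W,\mathbf D]$.

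*1) Generic dictionaries:* These satisfy $\tau>0$ and $\log(1/\tau)=o(L)$. Taking $\tau=1$ and $w$ constant gives a Gaussian nominal dictionary plus an independent error. This is the likelihood model of [1], with an arbitrary bounded error law. Taking $\tau\to0$ gives any bounded centered ensemble, seen through any memoryless channel, after a vanishing known perturbation.

*2) Sign dictionaries:* Here $\tau=0$, $a$ is uniform on $\{\pm1\}$, and $\mu>0$, which means that $w$ is not independent of $a$. Bit flips, erasures and additive Gaussian errors are all allowed.

### C. Saturated and oracle accuracy

Let $F\in(0,1]$ be the solution of
$$F+\frac{\alpha\mu F}{v+\mu F}=1. \tag{3}$$
By the Marchenko-Pastur law (see [16]), $F$ is the limit in probability of $\mathrm{Tr}(L\mathbf I+\mathbf M_{\mathcal S}^T\mathbf M_{\mathcal S}/v)^{-1}$. It is the Bayesian Mean Square Error (BMSE) with known support when the mismatch is replaced by Gaussian noise of variance $v$.

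We call an estimator **saturated** if
$$\mathbb P\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le F-\gamma\big)\to0\quad\text{for every }\gamma>0.$$
Its BMSE is then at least $F-o(1)$.

If $\mathcal S$ is known and $\sigma\to0$, the linear estimator $(vL\mathbf I+\mathbf M_{\mathcal S}^T\mathbf M_{\mathcal S})^{-1}\mathbf M_{\mathcal S}^T\mathbf y$ has BMSE tending to $F$. Indeed, given $(\mathbf W,\mathbf D)$, the residual $\mathbf y-\mathbf M\boldsymbol\theta$ is uncorrelated with $\boldsymbol\theta$. Its covariance is diagonal and bounded, with entries tending uniformly to $v$ in probability.

The **oracle estimate** is $\mathbf H_{\mathcal S}^\dagger\mathbf y$ on $\mathcal S$ and zero elsewhere. Its squared error is of order $\sigma^2$ w.h.p.

A receiver can add noise to its data. Hence saturation of all estimators passes to smaller $B$, and recovery of $(\mathcal S,\mathbf H_{\mathcal S})$ passes to larger $B$.

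## III. BAYESIAN LIMITS FOR GENERIC DICTIONARIES

The unknown part of $\mathbf H_{\mathcal S}$ carries $hNL$ bits. Once $L$ measurements have been spent on the amplitudes, the others provide $(N-L)B$ bits. We prove that this count gives the exact threshold, and that below it the extra digits do not lower the error.

### A. Two estimates for a single measurement

Let $\mathbf a,\mathbf w,\mathbf d,\mathbf m,n,y$ describe one row of the model, and let $\mathbf a'$ be a conditionally independent copy of $\mathbf a$ given $\mathbf w$. Put $X=\langle\mathbf a-\bar{\mathbf a},\boldsymbol\theta\rangle$. The likelihood of a candidate $\boldsymbol\theta'$ is
$$f_{\boldsymbol\theta'}(x)=\mathbb E\big[\varphi_\sigma(x-\langle\mathbf a'+\tau\mathbf d,\boldsymbol\theta'\rangle)\mid\mathbf w,\mathbf d\big].$$
Integrating over the Gaussian variables $\mathbf d$ and $n$ gives
$$\mathbb E_{\mathbf d,n}f_{\boldsymbol\theta'}(y)=\mathbb E_{\mathbf a'}\,\varphi_s\big(\langle\mathbf a,\boldsymbol\theta\rangle-\langle\mathbf a',\boldsymbol\theta'\rangle\big),\qquad s^2=2\sigma^2+\tau^2\|\boldsymbol\theta-\boldsymbol\theta'\|^2. \tag{4}$$

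*Lemma 3.1:* Let $s_0=2^{-vL/6}$. Let $p_{\boldsymbol\theta,\mathbf w,s}$ be the convolution of $\varphi_s$ with the conditional law of $X$ given $(\boldsymbol\theta,\mathbf w)$. Then
$$e(\boldsymbol\theta)=\mathbb E_{\mathbf w}\sup_{s\ge s_0,\ x}\big|p_{\boldsymbol\theta,\mathbf w,s}(x)-\varphi_{\sqrt{v+s^2}}(x)\big|$$
satisfies $\mathbb E\,e(\boldsymbol\theta)\to0$.

**Proof** Let $\psi(\xi)=\mathbb E[e^{i\xi X}|\boldsymbol\theta,\mathbf w]$. Fourier inversion gives
$$\mathbb E\,e(\boldsymbol\theta)\le\int\mathbb E\big|\psi(\xi)-e^{-v\xi^2/2}\big|\,e^{-s_0^2\xi^2/2}\,d\xi.$$
Average over $\boldsymbol\theta$ and use $e^{-x}\le1-x/3$ on $[0,2]$. This yields
$$\mathbb E|\psi(\xi)|^2=\big(\mathbb E\,e^{-\xi^2(a-a')^2/(2L)}\big)^L\le e^{-v\min(\xi^2,L)/3}.$$
The range $|\xi|>\sqrt L$ therefore contributes $O(e^{-vL/6}/s_0)=o(1)$.

In probability, $\max_j|\theta_j|\to0$ and $\sum_j\theta_j^2\,\mathrm{Var}(a_j|w_j)\to v$. So $\psi(\xi)\to e^{-v\xi^2/2}$ in probability for each $\xi$, by the central limit theorem. Dominated convergence handles $|\xi|\le\sqrt L$. $\square$

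*Lemma 3.2:* Let the dictionary be generic, $B=O(L)$ and $0<h_1<h$. There are an event $T$ depending only on $(\mathbf a,\mathbf w)$, with $\mathbb P(T^c)\le e^{-cL}$, and a set $\mathcal G$ containing $\boldsymbol\theta$ w.h.p., such that
$$\mathbb E\big[f_{\boldsymbol\theta'}(y)\,1_T\mid\boldsymbol\theta\big]\le2^{o(L)}\Big(1+\frac{2^{-h_1L}}{\max(\sigma,\|\boldsymbol\theta-\boldsymbol\theta'\|)}\Big), \tag{5}$$
uniformly over $\boldsymbol\theta\in\mathcal G$ and all $L$-sparse $\boldsymbol\theta'$.

**Proof** By monotone convergence, there are $\delta>0$ and $R<\infty$ such that
$$\ell=\min\{R,\,-\log\mathbb P(|a'-a|<\delta\mid a,w)\}$$
has mean greater than $h_1$. Let $T=\{\sum_{j\in\mathcal S}\ell_j\ge h_1L\}$. Hoeffding's inequality bounds $\mathbb P(T^c)$. On $T$, the event $E=\{\max_{j\in\mathcal S}|a_j-a'_j|<\delta\}$ has probability at most $2^{-h_1L}$ given $(\mathbf a,\mathbf w)$.

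For $(\mathbf a,\mathbf a')$ outside $E$, the variable $\langle\mathbf a-\mathbf a',\boldsymbol\theta\rangle$ is Gaussian with variance at least $\delta^2/L$. Hence
$$P_t(\boldsymbol\theta)=\mathbb P\big(|\langle\mathbf a-\mathbf a',\boldsymbol\theta\rangle|\le t,\ E^c\mid\boldsymbol\theta\big)$$
has mean at most $t\sqrt L/\delta$. Let $\mathcal G$ be the set on which $P_t\le L^2t$ for all the $O(L)$ values $t=2^j\sigma\le1$, $j\ge0$. By Markov's inequality, $\boldsymbol\theta\in\mathcal G$ w.h.p. On $\mathcal G$ we have $P_t\le2L^2t$ for every $t\ge\sigma$.

The argument of $\varphi_s$ in (4) differs from $\langle\mathbf a-\mathbf a',\boldsymbol\theta\rangle$ by at most $\sqrt{2L}\,\|\boldsymbol\theta-\boldsymbol\theta'\|\le\sqrt{2L}\,s/\tau$. Put $\lambda=L+\sqrt{2L}/\tau=2^{o(L)}$. The integrand in (4) is then at most
$$s^{-1}\big(1\{|\langle\mathbf a-\mathbf a',\boldsymbol\theta\rangle|\le\lambda s\}+e^{-L^2/2}\big).$$
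So the left side of (5) is at most $2L^2\lambda+(2^{-h_1L}+e^{-L^2/2})/s$. Finally, $s\ge\tau\max(\sigma,\|\boldsymbol\theta-\boldsymbol\theta'\|)$. $\square$

### B. Closed-form expression of the threshold

*Result 3.3:* Let the dictionary be generic.

(a) If $\limsup B/L<h\alpha/(\alpha-1)$, every estimator is saturated, even if it is given $\mathcal S$.

(b) Suppose that $a$ takes finitely many values and $\log K=o(L)$. If $\liminf B/L>h\alpha/(\alpha-1)$, the receiver can recover $\mathcal S$ and $\mathbf H_{\mathcal S}$ w.h.p., and hence compute the oracle estimate.

**Proof of (a)** We may take $B=bL$, where $0<b<h_1\alpha/(\alpha-1)$ for some $h_1<h$. Restrict all vectors and matrices to $\mathcal S$. We show that, given a coarse version of $\boldsymbol\theta$, the density of $\mathbf y$ is not much larger than a Gaussian density.

*Step 1: conditioning.* Write $\boldsymbol\theta=\mathbf u+\boldsymbol\zeta$, with independent centered Gaussian terms and $\boldsymbol\zeta\sim\mathcal N(0,L^{-4}\mathbf I)$. Let $\pi_{\mathbf u}$ be the law of $\boldsymbol\theta$ given $\mathbf u$. Its density is at most $L^{2L}$. With $\epsilon_L=(\mathbb E\,e(\boldsymbol\theta))^{1/2}\to0$, the set
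$$\mathcal G_{\mathbf u}=\{\boldsymbol\theta'\in\mathcal G:\ e(\boldsymbol\theta')\le\epsilon_L,\ \|\boldsymbol\theta'-\mathbf u\|\le2L^{-3/2}\}$$
contains $\boldsymbol\theta$ w.h.p. Given $(\mathbf u,\mathbf W,\mathbf D)$, the law of $\mathbf y$ restricted to this event has density
$$Z=\int_{\mathcal G_{\mathbf u}}\prod_{i=1}^Nf_{\boldsymbol\theta'}(y_i)\,\pi_{\mathbf u}(d\boldsymbol\theta'),$$
where each factor uses the side information of its own row.

Fix $\mathbf u$ and $\boldsymbol\theta\in\mathcal G_{\mathbf u}$. Split $Z=Z_{\rm far}+Z_{\rm near}$ according to whether $s\ge s_0$ or $s<s_0$ in (4).

*Step 2: far candidates.* Let $g=\varphi_{\sqrt v}$, fix $\eta\in(0,1)$, and put $z_i=y_i-\langle\mathbf m_i,\mathbf u\rangle$. The event $T'=\{\|\mathbf d\|\le2\sqrt L,\ |n|\le L\}$ holds in all rows w.h.p. On $T'$ we have $|z-X|\le7/L$, so $g(z)+\eta\ge g(X)+\eta/2$ for large $L$.

The right side of (4) equals
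$$p_{\boldsymbol\theta',\mathbf w,s}\big(X+\langle\bar{\mathbf a},\boldsymbol\theta-\boldsymbol\theta'\rangle\big).$$
Here the shift is at most $4/L$, and $s_0\le s=o(1)$. This quantity is thus at most $g(X)+\eta/2$ plus a nonnegative function of $\mathbf w$ whose mean is $e(\boldsymbol\theta')\le\epsilon_L$. Consequently
$$\mathbb E\Big[\frac{f_{\boldsymbol\theta'}(y)1_{T'}}{g(z)+\eta}\ \Big|\ \mathbf u,\boldsymbol\theta\Big]\le1+\frac{2\epsilon_L}{\eta}.$$
The rows are conditionally independent. By Fubini's theorem and Markov's inequality, for every $\kappa>0$, w.h.p.
$$Z_{\rm far}\le\tfrac12e^{\kappa L}\prod_i(g(z_i)+\eta). \tag{6}$$

*Step 3: near candidates.* These exist only if $b>v/6$, and they lie within $s_0/\tau$ of $\boldsymbol\theta$. Cover them by the ball of radius $\sigma$ around $\boldsymbol\theta$ and $O(L)$ dyadic shells. A piece of outer radius $2^{-xL}$ has $v/6-o(1)\le x\le b$ and $\pi_{\mathbf u}$-mass at most $2^{-xL^2+o(L^2)}$. By (5), on the event that $T$ holds in all rows, its expected contribution is at most
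$$2^{L^2\,(\alpha(x-h_1)_+-x+o(1))}.$$
The function $\alpha(x-h_1)_+-x$ is negative on $(0,h_1\alpha/(\alpha-1))$, which contains $[v/6,b]$. Hence w.h.p. $Z_{\rm near}\le2^{-cL^2}\le\eta^N/2$.

*Step 4: change of measure.* Under the joint law of all variables, $z_1$ has a bounded fourth moment. Therefore
$$\omega(\eta)=\sup_L\mathbb E\ln\big(1+\eta/g(z_1)\big)\to0\quad\text{as }\eta\to0.$$
Steps 2 and 3 and Markov's inequality give
$$\limsup\,\mathbb P\Big(Z>e^{2\kappa L}\prod_ig(z_i)\Big)\le\alpha\,\omega(\eta)/\kappa. \tag{7}$$

The product $\prod_ig(z_i)$ is the conditional density of $\mathbf y$ in the Gaussian model $\mathbb Q$ defined by $\mathbf y=\mathbf M\mathbf u+\sqrt v\,\mathbf n$. Under $\mathbb Q$, the posterior of $\mathbf u$ is Gaussian. Its covariance $\boldsymbol\Sigma\preceq\mathbf I/L$ depends only on $\mathbf M$, and $\mathrm{Tr}\,\boldsymbol\Sigma\to F$ in probability.

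A Gaussian measure gives most mass to a ball of given radius when the ball is centered at its mean (Anderson's inequality). Also, [17, Lemma 1] gives
$$\mathbb P\big(\|\mathcal N(0,\boldsymbol\Sigma)\|^2\le\mathrm{Tr}\,\boldsymbol\Sigma-t\big)\le e^{-t^2/(4\mathrm{Tr}\,\boldsymbol\Sigma^2)}.$$
So whenever $\mathrm{Tr}\,\boldsymbol\Sigma\ge F-\gamma/2$, the event $\mathcal E=\{\|\hat{\boldsymbol\theta}-\mathbf u\|^2\le F-\gamma\}$ satisfies $\mathbb Q(\mathcal E|\mathbf W,\mathbf D)\le e^{-\gamma^2L/16}$.

Take $\kappa=\gamma^2/64$. By (7),
$$\mathbb P(\mathcal E)\le e^{2\kappa L-\gamma^2L/16}+\alpha\,\omega(\eta)/\kappa+o(1).$$
Let $L\to\infty$ and then $\eta\to0$. Since $\|\boldsymbol\theta-\mathbf u\|\to0$ in probability, the estimator is saturated. $\square$

**Proof of (b)** We may take $B=bL$ with $b>h\alpha/(\alpha-1)$. Choose $h_1<h<h_2<h_3<b$, with the $h_j$ so close to $h$ that
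$$b-\alpha(b+h_1-h_2-h_3)<0. \tag{8}$$
The $L$-sparse vectors with entries in $(\sigma/L)\mathbb Z\cap[-1,1]$ form a grid of at most $2^{bL^2+o(L^2)}$ points. The receiver selects any grid point $\check{\boldsymbol\theta}$ such that
$$f_{\check{\boldsymbol\theta}}(y_i)\ge2^{-h_2L}/\sigma\quad\text{for all }i. \tag{9}$$

By Chernoff bounds, w.h.p. every row satisfies $|n|\le L^{1/4}$, $\|\mathbf d_{\mathcal S}\|\le2\sqrt L$ and $\mathbb P(\mathbf a_{\mathcal S}|\mathbf w)\ge2^{-(h+h_2)L/2}$. Rounding $\boldsymbol\theta$ to the grid then changes each noiseless measurement by at most $3\sigma$. So the rounded vector satisfies (9).

Now let $\boldsymbol\theta\in\mathcal G$, and consider a grid point at distance at least $2^{-h_3L}$ from it. By (5) and Markov's inequality, a row satisfies both $T$ and (9) for this point with probability at most $2^{-(b+h_1-h_2-h_3)L+o(L)}$. Independence of the rows, a union bound and (8) show that w.h.p. $\|\check{\boldsymbol\theta}-\boldsymbol\theta\|<2^{-h_3L}$. Since $\min_{j\in\mathcal S}|\theta_j|\ge L^{-2}$ w.h.p., the support of $\check{\boldsymbol\theta}$ is $\mathcal S$.

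Restrict to $\mathcal S$. For each row, the receiver lists the vectors $\mathbf a'$ with $\mathbb P(\mathbf a'|\mathbf w)\ge2^{-h_2L}$. There are at most $2^{h_2L}$ of them, and w.h.p. the true row is on the list. It accepts a listed vector if
$$|y-\langle\mathbf a'+\tau\mathbf d,\check{\boldsymbol\theta}\rangle|\le t,\qquad t=L\,2^{-h_3L}.$$
The true row is accepted. Accepting some $\mathbf a'\ne\mathbf a$ as well forces $|\langle\mathbf a'-\mathbf a,\boldsymbol\theta\rangle|\le3t$. The lists and $\mathbf A$ are independent of $\boldsymbol\theta$, and the alphabet is finite. The probability of any false acceptance is therefore $O(N2^{h_2L}t\sqrt L)+o(1)=o(1)$. $\square$

*Remark 3.4:* If $\sigma=L^{-5}$, there are no near candidates in the proof of (a). Lemma 3.2 is then not needed, and the proof applies with $\tau=0$ and $\mathcal G=\mathbb R^L$. Thus every estimator is also saturated for a sign dictionary whenever $\sigma\ge L^{-5}$.

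## IV. DiRE FOR SIGN DICTIONARIES

### A. Principles and description of the DiRE

Here $\mathbf H=\mathbf A$, and $\mathbf A_k,\mathbf M_k$ denote columns. The vector $\mathbf y$ is very close to the rational subspace $V$ spanned by $\mathbf A_{\mathcal S}$. Because the amplitudes have a density, the short approximate integer relations among the measurements reveal $V$, as in [8].

The corrupted dictionary is then used twice. It identifies the support through a subspace test, as in MUSIC [18]. It also serves as the anchor of a linear program, as in [19], which returns the true columns.

**Algorithm 1** DiRE

**Require:** $\mathbf y$, $\mathbf M$, $L$, $\mu$, a precision $\beta\ge\sigma$

**Ensure:** $\hat{\mathcal S}$, $\hat{\mathbf A}$, $\hat{\boldsymbol\theta}$

1. Round $\mathbf y/\beta$ to $\hat{\mathbf y}\in\mathbb Z^N$. LLL-reduce the lattice $\{(\mathbf x,\langle\mathbf x,\hat{\mathbf y}\rangle):\mathbf x\in\mathbb Z^N\}$. Let $\hat V$ be the orthogonal complement of the $\mathbf x$-parts of the first $N-L$ basis vectors.
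2. Set $\hat{\mathcal S}=\{k:\|\mathbf P_{\hat V}\mathbf M_k\|\ge\mu\sqrt N/2\}$.
3. For $k\in\hat{\mathcal S}$, let $\hat{\mathbf A}_k$ maximize $\langle\mathbf M_k,\mathbf x\rangle$ over $\hat V\cap[-1,1]^N$.
4. Return $\hat{\mathbf A}^\dagger\mathbf y$ on $\hat{\mathcal S}$ and zero elsewhere.

### B. Recovery guarantees

*Result 4.1:* For a sign dictionary there is a constant $C$, depending only on $\mu$, with the following property. Let $N\ge C(L+\log K)$. Then each statement below holds with probability at least $1-Ce^{-N/C}$.

(a) If $B\ge CNL$, the DiRE with $\beta=2^{-\lfloor CNL\rfloor}$ returns $\mathcal S$, $\mathbf A_{\mathcal S}$ and the oracle estimate.

(b) If $B\ge CN$, the same holds when step 1 is replaced by an exhaustive search.

**Proof** See Appendices VII-A and VII-B. $\square$

### C. Optimality of the required noise levels

The computational lower bound uses the following assumption.

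$\mathcal A_1$. For $\epsilon\in(0,1)$, let $Q=2^{\lceil n^{2-\epsilon}\rceil}$. Let $\mathbf x\in\mathbb Z_Q^n$ and $\mathbf z\in\{0,1\}^n$ be independent and uniform. For every such $\epsilon$, polynomial-size circuits distinguish $(\mathbf x,\langle\mathbf z,\mathbf x\rangle\bmod Q)$ from a uniform pair with advantage at most $n^{-\omega(1)}$.

This is the pseudorandomness of subset sum studied in [13], taken below the range $\log Q\asymp n^2$ in which the attack of [20] succeeds.

*Result 4.2:* Consider a sign dictionary, and give the estimator the support.

(a) If $\limsup B/L<h$, every estimator is saturated.

(b) Assume $\mathcal A_1$, and let $B\le L^{2-\epsilon}$ for some $\epsilon\in(0,1)$. Then every estimator computed by circuits of size $L^{O(1)}$ from $L^{O(1)}$ leading digits of $\mathbf y$ and $\mathbf W$ is saturated.

**Proof** See Appendix VII-C. $\square$

For large $\alpha$ and $\log K=o(L)$, the saturation thus ends at $B=\Theta(L)$. Under $\mathcal A_1$, the exponent 2 in the DiRE's requirement $B=\Theta(L^2)$ cannot be lowered.

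### D. Computational cost

Step 1 is one LLL reduction in dimension $N$ on integers of $O(NL)$ bits. The other steps require $K$ projections, $L$ linear programs and one least-squares fit. The inequalities in the proof have enough slack for $\mathbf M$ to be rounded to $O(\log N)$ digits. The cost is polynomial in $N$ and linear in $K$.

## V. APPLICATION TO ENCRYPTION WITH A NOISY KEY

Consider the two-class scheme of [6], with signs flipped independently at rate $p\in(0,1/2)$. Let the signal have Gaussian amplitudes and be sparse in the canonical basis, like the on-grid pulse streams of [1]. Then
$$v=4p(1-p),\qquad\mu=(1-2p)^2,\qquad h=-p\log p-(1-p)\log(1-p).$$

The lower bound in [6, Theorem 1] concerns receivers that treat their corrupted matrix as exact. Result 4.2(a) gives a guarantee against *every* second-class receiver: its squared error is at least $F-o(1)$ w.h.p., provided that the measurements contain noise of level at least $2^{-bL}$ for some $b<h$.

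Some limit on precision is necessary. By Result 4.1, for any $p<1/2$, a second-class receiver with $N\ge C(L+\log K)$ sufficiently precise measurements computes the oracle estimate in polynomial time. It needs one ciphertext and no known plaintext.

For scale, take $L=50$, $N=200$ and $p=0.02$, with a vanishing known Gaussian perturbation. Equation (3) puts the floor near $-16$ dB. The threshold $hNL/(N-L)\approx9.4$ bits corresponds to a signal-to-noise ratio near 57 dB. These numbers evaluate the asymptotic formulas and are not finite-size guarantees.

## VI. CONCLUSIONS

For generic dictionaries with finite-alphabet mismatch, the saturation lasts until the redundant measurements carry as many bits as are missing from the active columns. The oracle estimate then becomes attainable. For errors with a conditional density, $h=\infty$ and no such threshold appears, in agreement with the Gaussian analysis of [1].

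For sign dictionaries with $N/L$ large, the statistical threshold has order $L$. Under the subset sum assumption, the saturation between that threshold and $L^{2-\epsilon}$ is purely computational.

The required signal-to-noise ratios are at least exponential in $L$, and oracle accuracy is obtained in probability. We have not determined the sharp constant for plain sign dictionaries, and we give no efficient estimator for generic ones.

## VII. APPENDIX

### A. An arithmetic property of sign matrices

Call an $N\times L$ sign matrix with column space $V$ **rigid** if it has rank $L$ and every $\mathbf x\in\mathbb Z^N\setminus V$ is at distance at least $1/N$ from $V$. The next proof sorts vectors by arithmetic structure, following the method of [21].

*Lemma 7.1:* There are absolute constants $C_0,c_0>0$ such that the following holds for $N\ge C_0L$. With probability at least $1-Ce^{-cN}$, a uniform $N\times L$ sign matrix $\mathbf G$ is rigid, and
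$$\|\mathbf z\|_1\ge c_0\sqrt N\,\|\mathbf z\|\quad\text{for all }\mathbf z\in V. \tag{10}$$

**Proof** We work on the standard event $\|\mathbf G\|\le C_1\sqrt N$, where $C_1\ge1$. For a row $\mathbf a$ and a unit vector $\mathbf c$, the Paley-Zygmund inequality gives $\mathbb E\min(|\langle\mathbf a,\mathbf c\rangle|,1)\ge c$. Hoeffding's inequality on a net of size $C^L$ gives $\|\mathbf G\mathbf c\|_1\ge cN$ for all unit $\mathbf c$. This proves (10).

We next show that
$$[\![\mathbf G\mathbf c]\!]\le1\ \Longrightarrow\ [\![2\mathbf c]\!]<1/4. \tag{11}$$
The map $\mathbf c\mapsto[\![\mathbf G\mathbf c]\!]$ is $C_1\sqrt N$-Lipschitz on the torus $\mathbb R^L/\mathbb Z^L$. For an integer $Q$, put
$$\mathcal R_Q=\{\mathbf c:\ [\![2q\mathbf c]\!]\le Q\text{ for some integer }1\le q\le Q\}.$$
These sets increase with $Q$ and fill the torus once $Q\ge\sqrt L$. The set $\mathcal R_Q$ is covered by $Q(2Q)^L$ balls of radius $Q$. So, for $\delta\le1$, each of its subsets contains a $\delta$-net of size at most $Q(6Q^2/\delta)^L$. Also,
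$$|\mathbb E\,e^{2\pi iq\langle\mathbf a,\mathbf c\rangle}|=\prod_j|\cos2\pi qc_j|\le e^{-[\![2q\mathbf c]\!]^2}. \tag{12}$$

Let $Q=2^jQ_0<\sqrt L$, where $Q_0$ is a large absolute constant. If $\mathbf c\notin\mathcal R_Q$, the coefficients (12) are at most $e^{-Q^2}$ for $1\le q\le Q$. By the Erdős-Turán inequality, $\langle\mathbf a,\mathbf c\rangle$ modulo 1 then has discrepancy $O(1/Q)$. Hence
$$\mathbb P\big([\![\langle\mathbf a,\mathbf c\rangle]\!]\le3C_1/Q\big)\le C_2/Q.$$
Take a $1/Q$-net in $\mathcal R_{2Q}\setminus\mathcal R_Q$ of size at most $Q^{5L}$. If $[\![\mathbf G\mathbf c]\!]\le1$ somewhere in this set, some net point $\mathbf c'$ has $[\![\mathbf G\mathbf c']\!]\le2C_1\sqrt N/Q$. At least half the rows then satisfy $[\![\langle\mathbf a_i,\mathbf c'\rangle]\!]\le3C_1/Q$. This has probability at most
$$Q^{5L}\,2^N(C_2/Q)^{N/2}\le Q^{-N/8},$$
and the sum over $j$ is exponentially small.

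It remains to treat $\mathbf c\in\mathcal R_{Q_0}$ with $[\![2\mathbf c]\!]\ge1/4$. By (12) and $1-\cos2\pi x\le2\pi^2[\![x]\!]^2$, we have $\mathbb E[\![\langle\mathbf a,\mathbf c\rangle]\!]^2\ge c$. Hoeffding's inequality on a net of size $C^L$ gives $[\![\mathbf G\mathbf c]\!]\ge c\sqrt N>1$ for all these vectors. This proves (11).

Now let $[\![\mathbf G\mathbf c]\!]\le\delta\le1$. By (11), $\mathbf c=\mathbf c_*+\mathbf r$ with $2\mathbf c_*\in\mathbb Z^L$ and $\|2\mathbf r\|<1/4$. If $\mathbf r\ne0$, choose an integer $q\ge1$ with $\|2q\mathbf r\|\in[1/4,1/2)$. Applying (11) to $q\mathbf c$ gives $q\delta>1$. In all cases, therefore, $\|\mathbf r\|\le\delta/4$.

Taking $\delta=0$ shows that the kernel of $\mathbf G$ is discrete, hence trivial. Finally, let $\mathbf x\in\mathbb Z^N$ satisfy $\|\mathbf x-\mathbf G\mathbf c\|\le1/N$. Then $\|\mathbf x-\mathbf G\mathbf c_*\|\le(1+C_1\sqrt N)/N<1/2$. This vector has entries in $\frac12\mathbb Z$, so it vanishes and $\mathbf x\in V$. $\square$

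### B. Proof of Result 4.1

We work on the event that $\mathbf A_{\mathcal S}$ satisfies Lemma 7.1 and $\|\mathbf n\|\le2\sqrt N$. Fix an absolute constant $0<\delta\le\min(c_0/2,1/4)$, so small that at most $2^{N/8}$ vectors of $\{0,\pm2\}^N$ have $\delta N$ or fewer nonzero entries.

Put $\boldsymbol\xi_k=\mathbf M_k-\mu\mathbf A_k$ for $k\in\mathcal S$, and $\boldsymbol\xi_k=\mathbf M_k$ otherwise. Since $\mathbb E[\bar a|a]=\mu a$, the entries of these vectors are independent, centered and bounded by 2, conditionally on $\mathbf A_{\mathcal S}$. Let $U$ be a subspace of dimension at most $2L$ that depends only on $\mathbf A_{\mathcal S}$. Hoeffding's inequality on a $1/2$-net of its unit sphere gives
$$\mathbb P\big(\|\mathbf P_U\boldsymbol\xi_k\|\ge\delta\mu\sqrt N\mid\mathbf A_{\mathcal S}\big)\le e^{-c_1N}, \tag{13}$$
where $c_1>0$ depends only on $\mu$. Call $k$ *bad for $U$* when this event occurs. We may assume $K\le e^{c_1N/2}$, so we may also assume that no index is bad for $V$.

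*Steps 2 to 4.* Suppose $\hat V=V$. Then $\|\mathbf P_V\mathbf M_k\|$ is at least $(1-\delta)\mu\sqrt N$ for $k\in\mathcal S$ and at most $\delta\mu\sqrt N$ otherwise. Hence $\hat{\mathcal S}=\mathcal S$.

Let $\mathbf A_k-\mathbf z$ be feasible in step 3, with $\mathbf z\ne0$. Then $\mathbf z\in V$ and $z_iA_{ik}\ge0$ for all $i$. By (10),
$$\langle\mathbf M_k,\mathbf z\rangle=\mu\|\mathbf z\|_1+\langle\boldsymbol\xi_k,\mathbf z\rangle\ge(c_0-\delta)\mu\sqrt N\|\mathbf z\|>0.$$
So $\mathbf A_k$ is the unique maximizer, and step 4 returns the oracle estimate. It remains to find $V$.

*Finding $V$ in (a).* The lattice $\Lambda=\mathbb Z^N\cap V^\perp$ has rank $m=N-L$. Its dual is $\mathbf P_{V^\perp}\mathbb Z^N$, whose nonzero vectors have norm at least $1/N$ by rigidity. The transference bound $\lambda_m(\Lambda)\lambda_1(\Lambda^*)\le m$ on successive minima [22] provides $m$ independent vectors of $\Lambda$ of norm at most $N^2$.

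We have $\hat{\mathbf y}=\mathbf A\boldsymbol\theta/\beta+\mathbf e$ with $\|\mathbf e\|\le3\sqrt N$. These $m$ vectors thus lift to vectors of norm at most $4N^{5/2}$ in the lattice of step 1. By [23, Proposition 1.12], LLL loses a factor at most $2^{N/2}$, so its first $m$ basis vectors have norm at most $R=2^{N/2}\cdot4N^{5/2}$.

For the $\mathbf x$-part of any of them, $\mathbf z=\mathbf A_{\mathcal S}^T\mathbf x\in\mathbb Z^L$ satisfies
$$\|\mathbf z\|_\infty\le\sqrt NR,\qquad|\langle\mathbf z,\boldsymbol\theta_{\mathcal S}\rangle|\le4\beta\sqrt NR.$$
The probability that some nonzero integer vector satisfies both inequalities is at most $(3\sqrt NR)^L\cdot4\beta NR=\beta\,2^{O(NL)}$. For large $C$, this is below $2^{-N}$. Outside that event, the $m$ independent $\mathbf x$-parts lie in $V^\perp$, so $\hat V=V$.

*Finding $V$ in (b).* A *candidate* is a set $\mathcal S'$ of size $L$ together with a rigid sign matrix $\mathbf A'=(\mathbf A'_k)_{k\in\mathcal S'}$ such that
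$$\langle\mathbf M_k,\mathbf A'_k\rangle\ge(1-\delta)\mu N\quad\text{for all }k\in\mathcal S'. \tag{14}$$
The search returns the column space $V'$ of any candidate with $\mathrm{dist}(\mathbf y,V')\le2\sigma\sqrt N$. The true pair qualifies. We count the candidates for which $U=V+V'$ has dimension $L+r$, where $1\le r\le L$.

The space $U$ is spanned by $V$ and $r$ sign vectors, so it has at most $2^{Nr}$ possible values. By (13), the probability that one of them has at least $C_3r$ bad indices is at most $2^{Nr}(Ke^{-c_1N})^{C_3r}\le2^{-Nr}$, for a large integer $C_3$. We exclude these events.

Let $k\in\mathcal S'$ not be bad for $U$. Then $|\langle\boldsymbol\xi_k,\mathbf A'_k\rangle|\le\delta\mu N$. By (14), $k\in\mathcal S$, and $\mathbf A'_k-\mathbf A_k$ has at most $\delta N$ nonzero entries. Let $E\subset U$ be the span of these differences, and let $\rho=\dim E\le L$.

Suppose $\rho\ge2r$. Then $\dim(E+V)\le L+\rho/2$, so at least $\rho/2$ columns of $\mathbf A_{\mathcal S}$ lie in the span of $E$ and the preceding columns. A subspace of dimension at most $2L$ contains at most $2^{2L}$ sign vectors [24]. For a fixed $E$, this event therefore has probability at most $(L2^{2L-N})^{\rho/2}\le2^{-N\rho/4}$. There are at most $2^{N\rho/8}$ choices of $E$. Outside an event of probability $O(2^{-N/8})$, every candidate thus has $\rho<2r$.

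A candidate is now specified by three items:

- fewer than $C_3r$ bad indices, together with their columns;
- equally many indices of $\mathcal S$, whose columns they replace;
- a matrix of differences over $\{0,\pm2\}$ of rank $\rho<2r$.

The last matrix is determined by $\rho$ of its rows and $\rho$ of its columns, with their positions. Hence there are at most $2^{C_4Nr}$ candidates. This family does not depend on $\boldsymbol\theta$.

Fix one of them. The matrix $\mathbf P_{V'^\perp}\mathbf A_{\mathcal S}$ has rank $r$. Choose $r$ independent columns of it. By rigidity of $\mathbf A'$ and Minkowski's first theorem, they generate a lattice of covolume at least $(N\sqrt r)^{-r}$. The candidate can be returned only if $\|\mathbf P_{V'^\perp}\mathbf A\boldsymbol\theta\|\le4\sigma\sqrt N$. Given the other amplitudes, the $r$ chosen ones have density at most $L^{r/2}$, so this has probability at most $(8\sigma N^3)^r$. Finally,
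$$\sum_{r\ge1}\big(2^{C_4N}\,8\sigma N^3\big)^r\le2^{-N}$$
when $B\ge CN$ and $C$ is large. So the search returns $V$. $\square$

### C. Proof of Result 4.2

Let $\mathbf y^\flat=\mathbf y+L^{-5}\mathbf n'$, where $\mathbf n'$ is fresh standard Gaussian noise. By Remark 3.4, the estimator is saturated when it is run on $\mathbf y^\flat$. We replace $y_i$ by $y_i^\flat$ one row at a time. It suffices to show that each replacement changes the probability of $\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le F-\gamma\}$ by $O(L^{-2})$. Since $\gamma$ is arbitrary, we may round $\boldsymbol\theta$ to $L$ binary places in this event.

Fix $i$. Let $\Omega$ consist of $\boldsymbol\theta$, $\mathbf W$, the other current measurements and the estimator's randomness. For $|x|\le L$, let $t(x)$ be the indicator of the event when the $i$-th input is $x$. Put $t(x)=0$ otherwise. The function $t$ is determined by $\Omega$. The truncation costs only $L^{-\omega(1)}$.

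We show below that, uniformly in $i$, $\delta\in[1/L,2/L]$ and $Y\in\{y_i,y_i^\flat\}$,
$$\mathbb E\sum_{k\in\mathbb Z}t(Y+k\delta)=\frac1\delta\,\mathbb E\int t+L^{-\omega(1)}. \tag{15}$$
The sum is $\delta$-periodic in $Y$, is bounded by $3L^2$, and has mean $\delta^{-1}\int t$ over a period.

Assume (15). Subtract its two instances and average over a uniform $\delta\in[1/L,2/L]$. For $k\ne0$, the variable $k\delta$ is uniform on an interval of length at least $1/L$. A shift by $L^{-5}n'_i$ therefore changes the averaged $k$-th term by at most $L^{-4}|n_i'|$. When $|y_i|,|y_i^\flat|\le L$, only $|k|\le2L^2$ contribute. The term $k=0$ thus satisfies $|\mathbb E\,t(y_i)-\mathbb E\,t(y_i^\flat)|=O(L^{-2})$, as required.

*Proof of (15) in case (a).* Choose $\limsup B/L<h_1<h$. From the conditional law of the row $\mathbf a_{\mathcal S}$ given $\mathbf w$, discard the atoms of mass greater than $2^{-h_1L}$. By a Chernoff bound, the expected discarded mass is at most $e^{-cL}$.

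Let $\nu$ be the resulting subprobability law of $y_i$ modulo $\delta$ given $\Omega$. It depends only on $(\boldsymbol\theta,\mathbf w)$. For $k\ne0$, put $\xi=2\pi k/\delta$, so that $|\xi|\ge\pi L$. Distinct sign vectors are at distance at least 2. Averaging over $\boldsymbol\theta$ therefore gives
$$\mathbb E|\hat\nu(k)|^2\le e^{-\sigma^2\xi^2}\big(2^{-h_1L}+e^{-2\xi^2/L}\big).$$
The sum over $k\ne0$ is $O(2^{-h_1L}/\sigma)$, which is exponentially small. By Parseval's identity, $(\Omega,\,y_i\bmod\delta)$ is exponentially close in total variation to $\Omega$ paired with an independent uniform variable. Adding independent noise preserves this, and (15) follows.

*Proof of (15) in case (b).* Since $v>0$, the laws of $w$ given $a=1$ and given $a=-1$ have a common part of mass $p_0>0$. We can thus generate each pair $(a,w)$ so that, with probability $p_0$, it is marked as erased. For an erased pair, $a$ is uniform and independent of $w$.

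Except with probability $e^{-cL}$, row $i$ has at least $n=\lfloor p_0L/2\rfloor$ erased positions in $\mathcal S$. Let $\mathcal J$ be the first $n$ of them. Then
$$y_i=\sum_{j\in\mathcal J}z_j\,2\theta_j+R_i+\sigma n_i,\qquad R_i=\sum_{j\in\mathcal S\setminus\mathcal J}A_{ij}\theta_j-\sum_{j\in\mathcal J}\theta_j,$$
where $\mathbf z$ is uniform on $\{0,1\}^n$ and independent of $(\Omega,R_i)$.

Let $(\mathbf x,x_0)$ be a challenge for $\mathcal A_1$, with $Q=2^{\lceil n^{2-\epsilon/2}\rceil}$. For $j\in\mathcal J$, draw $U_j$ uniformly in $[0,1)$. Then draw $2\theta_j$ from $\mathcal N(0,4/L)$ conditioned on
$$2\theta_j\equiv\delta(x_j+U_j)/Q\pmod\delta.$$
The law $\mathcal N(0,4/L)$ modulo $\delta$ is within $e^{-cL}$ of uniform, so this reproduces the prior up to a negligible error. Generate the remaining variables from the model. Set $Y_0=\delta x_0/Q+R_i+\sigma n_i$, adding $L^{-5}n'_i$ when $Y=y_i^\flat$.

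If $x_0=\langle\mathbf z,\mathbf x\rangle\bmod Q$, then $Y_0$ agrees with $Y$ modulo $\delta$ up to a shift of at most $n\delta/Q$. The noise $\sigma n_i$ absorbs this shift at a total variation cost $O(n/(Q\sigma))$. This is negligible because $B\le L^{2-\epsilon}$. If $x_0$ is uniform, the same argument shows that $Y_0$ modulo $\delta$ is negligibly close to a uniform variable independent of $\Omega$.

The distinguisher accepts with probability $(3L^2)^{-1}\sum_kt(Y_0+k\delta)$. It has polynomial size. Indeed, $i$, $\delta$ and the randomness that does not depend on the challenge can be built into the circuit, to $L^{O(1)}$ digits. The amplitudes and measurements have densities bounded by $\sqrt L/\sigma$, so this precision determines all digits read by $t$, except with negligible probability. A non-negligible error in (15) would therefore contradict $\mathcal A_1$. $\square$
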